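# A SHORT PROOF FOR PRIVATE HIERARCHICAL CLUSTERING OF WELL-CLUSTERABLE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

NOISY-DEGREE HIERARCHY is a pure edge-differentially private algorithm that builds a hierarchical clustering from noisy degrees in $O(m+n\log n)$ time. Anonymous (2026) use a strong expander decomposition to show that it approximates Dasgupta's cost within $O(k^6/(\lambda_{k+1}^2\epsilon))$ when all degrees are at least one, $0<\epsilon\le1$, and $\lambda_k=O(k^{-12})$. Here $\lambda_j$ is the $j$th smallest eigenvalue of the normalized Laplacian. We give a self-contained proof of about one page that uses no decomposition. It improves the factor to $O(k/(\lambda_{k+1}\epsilon))$ and removes the assumption on $\lambda_k$. The reason is that, at each level of any hierarchy, at most $k$ clusters have conductance below $\lambda_{k+1}/2$. For fixed small $\epsilon$, we also show that no pure edge-private algorithm improves on the order $k/\lambda_{k+1}$.

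## 1 INTRODUCTION

A hierarchical clustering (HC) of a weighted graph $G=(V,E,w_G)$ is a rooted full binary tree $T$ with leaf set $V$. Dasgupta (2016) measures its quality by

$$\mathrm{cost}_G(T):=\sum_{\{u,v\}\in E}w_G(u,v)\,|\mathrm{leaves}(T[u\vee v])|,$$

where $T[u\vee v]$ is the smallest subtree containing $u$ and $v$. Let $T^*$ minimize this cost, and let $n$ and $m$ count the vertices and edges.

**Private Hierarchies from Degrees.** On worst-case graphs, pure edge differential privacy (DP) forces an additive error of $\Omega(n^2/\epsilon)$ (Imola et al., 2023). Anonymous (2026, Theorems 1.2 and 3.5) obtain a purely multiplicative guarantee on well-clusterable graphs. Suppose that the minimum degree is at least one, that $\lambda_{k+1}>0$, and that $\lambda_k<(270c_0(k+1)^6)^{-2}$ for a certain constant $c_0$. For $0<\epsilon\le1$, their NOISY-DEGREE HIERARCHY is then an $O(k^6/(\lambda_{k+1}^2\epsilon))$ approximation with probability at least $1-n^{-10}$.

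The algorithm is elementary, but the analysis is not. It first splits $G$ into induced expanders in which every vertex keeps an $\Omega(1/k)$ fraction of its degree (Oveis Gharan & Trevisan, 2014; Manghiuc & Sun, 2021; Laenen et al., 2023). This decomposition comes from a local search and relies on the hard direction of the higher-order Cheeger inequality. The analysis then bounds the optimum inside each expander, converts induced degrees to global degrees, and recombines the pieces by a merging inequality. We know of no other proof. Since the algorithm never looks at these pieces, a natural question arises:

> *Can the guarantee be read directly from the spectrum, without decomposing the graph?*

### 1.1 Our Results

**A Direct Analysis.** It can, and the direct argument proves more about the same algorithm.

**Theorem 1.1** (Main theorem, informal)**.** *NOISY-DEGREE HIERARCHY is pure $\epsilon$-edge DP and runs in $O(m+n\log n)$ time. If the minimum degree is at least one, $\lambda_{k+1}>0$ and $0<\epsilon\le1$, then, with probability at least $1-n^{-10}$,*

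$$\mathrm{cost}_G(T_{\mathrm{noisy}})\le O\!\left(\frac{k}{\lambda_{k+1}\epsilon}\right)\mathrm{cost}_G(T^*).$$

Because $\lambda_{k+1}\le2$, this contains the theorem of Anonymous (2026). The formal version is Theorem 3.3, and Appendix A gives its entire proof. The only outside tools are the Courant–Fischer theorem, Markov's inequality, and the privacy of the Laplace mechanism.

The key step is a count. Cut the optimal tree into maximal subtrees with at most $t$ leaves. Their leaf sets are disjoint, so all but $k$ of them have conductance at least $\lambda_{k+1}/2$. The exceptions cover at most $kt$ vertices. The weight cut at this level is therefore at least $\lambda_{k+1}/4$ times the sum of all degrees except the $kt$ largest. Summing over $t$ bounds the optimum from below by the same function of the degrees that bounds the algorithm's cost from above.

**Degree-Regular Regime.** The count also recovers the guarantees that Anonymous (2026) state in terms of a given partition, including their degree-regular bound (Corollary 3.5).

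**Privacy Lower Bound.** For fixed $\epsilon\le1/10$, every pure $\epsilon$-edge-DP algorithm has approximation factor $\Omega(k/\lambda_{k+1})$ on some weighted graph with unit degrees and $\lambda_k=0$ (Theorem 4.1). Neither this result nor Corollary 3.5 is needed for the main theorem.

### 1.2 Other Related Work

**Sources of the argument.** The algorithm and the plan of comparing both trees with the degree profile are due to Anonymous (2026), who trace the profile to Kapralov et al. (2025). Writing the cost as a sum over size thresholds is due to Charikar & Chatziafratis (2017). Anonymous (2026, Lemma 3.2) apply that representation to a single expander, where one part per level may fail to expand. This is the case $k=1$ of our Lemma 3.1. Our contribution is to apply it to the whole graph with $k$ exceptions per level, which makes the decomposition, the degree conversion and the merging inequality unnecessary.

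The bound on the number of exceptions is the well-known easy direction of the higher-order Cheeger inequality (Lee et al., 2014; Louis et al., 2012). Our noise estimate is a shortened form of the pairwise charging in Anonymous (2026, Lemma A.2).

**Non-private results.** Manghiuc & Sun (2021) introduced degree-based trees for expanders and obtained an $O(k^{22}/\lambda_{k+1}^{10})$ approximation for well-clustered graphs. Laenen et al. (2023) achieve a constant factor in nearly linear time when $k$ and $1/\lambda_{k+1}$ are bounded and the weight ratios are polynomial. Both guarantees for well-clustered graphs require a small $\lambda_k$.

## 2 PRELIMINARIES

### 2.1 Graphs and Degree Profiles

Graphs are undirected and loopless, with nonnegative weights and weight zero on non-edges. Write $d_G(v)=\sum_u w_G(u,v)$, $d_{\min}=\min_v d_G(v)$ and $\mathrm{vol}_G(S)=\sum_{v\in S}d_G(v)$. The total weight of the edges leaving $S$ is $w_G(S,V\setminus S)$, and the conductance of $S$ is $\Phi_G(S)=w_G(S,V\setminus S)/\mathrm{vol}_G(S)$. Let $\Phi_G$ be the least conductance of a set with $0<\mathrm{vol}_G(S)\le\mathrm{vol}_G(V)/2$.

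A nonnegative vector $d$ on $V$ with sorted entries $d_{(1)}\ge\dots\ge d_{(n)}$ has *degree profile* $Q(d):=\sum_j j\,d_{(j)}$. Exactly $2j-1$ ordered pairs of ranks have maximum $j$, so

$$2Q(d)=\sum_{u\in V}d(u)+\sum_{(u,v)\in V^2}\min\{d(u),d(v)\}.\tag{1}$$

### 2.2 Differential Privacy

The vertex set is public. Graphs $G,G'$ are *adjacent* if $\sum_{\{u,v\}}|w_G(u,v)-w_{G'}(u,v)|\le1$. An algorithm $\mathcal A$ is *pure $\epsilon$-edge DP* if $\Pr[\mathcal A(G)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(G')\in\mathcal O]$ for all adjacent $G,G'$ and all events $\mathcal O$.

Suppose a vector changes by at most $\Delta$ in $\ell_1$ norm between adjacent graphs. The Laplace mechanism adds independent $\mathrm{Lap}(\Delta/\epsilon)$ noise to its coordinates. The result, and anything computed from it alone, is pure $\epsilon$-edge DP (Dwork & Roth, 2014).

### 2.3 Spectral Conditions and Disjoint Sets

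When $G$ has no isolated vertex, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\mathcal L_G=I-D_G^{-1/2}A_GD_G^{-1/2}$, where $A_G$ and $D_G$ are the adjacency and degree matrices.

**Definition 2.1.** Let $k\ge1$ be an integer and $0<\rho\le1$. A graph is *$(k,\rho)$-expanding* if any $k+1$ disjoint nonempty vertex sets include a set $S$ with $w_G(S,V\setminus S)\ge\rho\,\mathrm{vol}_G(S)$.

**Lemma 2.2** (Easy Cheeger direction)**.** *If $G$ has no isolated vertex, $1\le k<n$ and $\lambda_{k+1}>0$, then $G$ is $(k,\lambda_{k+1}/2)$-expanding.*

The standard proof is included in Appendix A.1.

## 3 DEGREE PROFILES WITHOUT DECOMPOSITION

We bound the optimum from below by $Q(d_G)$, and then bound the algorithm's cost from above by $Q(d_G)$. Complete proofs are in Appendices A and B.

### 3.1 Profile Comparison

**Lemma 3.1** (Profile comparison)**.** *If $G$ is $(k,\rho)$-expanding, then every HC tree $T$ satisfies*

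$$Q(d_G)\le\frac{2k}{\rho}\,\mathrm{cost}_G(T).$$

*Proof idea.* At size threshold $t$, the parts that fail to expand cover at most $kt$ vertices. The $j$th largest degree is therefore paid for at each of the $\lceil j/k\rceil$ thresholds with $kt<j$. See Appendix A.2. □

### 3.2 Noisy-Degree Hierarchy

**Algorithm 1: NOISY-DEGREE HIERARCHY** (Anonymous, 2026)

*Input:* a graph $G$, a budget $\epsilon>0$, and a fixed ratio $\beta>1$.

1. Set $\widehat d(v)=d_G(v)+Z_v$, with independent $Z_v\sim\mathrm{Lap}(2/\epsilon)$.
2. Form the buckets $B_0=\{v:\widehat d(v)<1\}$ and $B_j=\{v:\beta^{j-1}\le\widehat d(v)<\beta^j\}$ for $j\ge1$.
3. On each nonempty bucket, build a balanced tree in the order of the public labels.
4. Begin with the tree of highest index. In decreasing order of index, join each remaining bucket tree to the current tree under a new root. Return the result, $T_{\mathrm{noisy}}$.

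**Lemma 3.2** (Cost of noisy buckets)**.** *If $d_{\min}\ge1$, then for every noise vector $Z$,*

$$\mathrm{cost}_G(T_{\mathrm{noisy}})\le2\beta\,Q(d_G)+(\beta+1)\,n\,\|Z\|_1.$$

*Proof idea.* A vertex $u$ pays at most its degree for each $v$ in its own or a higher bucket. Up to noise and a factor $\beta$, this payment is the smaller of the two degrees, so (1) applies. See Appendix A.3. □

**Theorem 3.3** (Main theorem)**.** *Algorithm 1 is pure $\epsilon$-edge DP on all inputs and runs in $O(m+n\log n)$ time. Let $C_\beta=40(\beta+1)$. If $d_{\min}\ge1$, then, with probability at least $1-n^{-10}$,*

$$\mathrm{cost}_G(T_{\mathrm{noisy}})\le C_\beta(1+1/\epsilon)\,Q(d_G).\tag{2}$$

*On this event, for every $1\le k<n$ with $\lambda_{k+1}>0$,*

$$\mathrm{cost}_G(T_{\mathrm{noisy}})\le C_\beta(1+1/\epsilon)\,\frac{4k}{\lambda_{k+1}}\,\mathrm{cost}_G(T^*).\tag{3}$$

*Proof idea.* With high probability $\|Z\|_1=O(n/\epsilon)$, while $Q(d_G)\ge n^2/2$. The three lemmas then give both bounds. See Appendix A.4. □

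**Remark 3.4** (The non-private tree)**.** DEGREE-ORDERED HIERARCHY (Anonymous, 2026) attaches the vertices one at a time, by nonincreasing degree. An edge between ranks $i<j$ costs $j$ per unit weight. Charging it to rank $j$ shows that the tree costs at most $Q(d_G)$. By Lemmas 2.2 and 3.1, it is a $4k/\lambda_{k+1}$ approximation, again with no condition on $\lambda_k$.

### 3.3 Pointwise and Degree-Regular Refinements

**Corollary 3.5** (Guarantees from a given partition)**.** *Let $d_{\min}\ge1$ and $0<h\le1$. Suppose that $V$ is partitioned into at most $k$ clusters $C_i$ with $\Phi_{G[C_i]}\ge h$.*

*(a) If $d_G(v)\le\kappa\,d_{G[C_i]}(v)$ for all $i$ and $v\in C_i$, then $Q(d_G)\le(2k\kappa/h)\,\mathrm{cost}_G(T^*)$.*

*(b) If $\Phi_G(C_i)\le1/2$ and $d_G(u)\le\eta\,d_G(v)$ for all $i$ and $u,v\in C_i$, then $Q(d_G)\le(8k\eta/h)\,\mathrm{cost}_G(T^*)$.*

*Proof idea.* Delete the edges between clusters, apply Lemma 3.1, and compare the two profiles using (1). See Appendix B. □

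With (2), part (a) gives the remaining clause of Theorem 3.5 of Anonymous (2026). Part (b) gives their degree-regular Theorem 1.3.

## 4 LOWER BOUND

Anonymous (2026, Theorem 4.1) prove an $\Omega(k)$ lower bound on unweighted graphs with $\lambda_{k+1}=\Omega(1)$. On weighted graphs, the factor $1/\lambda_{k+1}$ in (3) is necessary as well.

**Theorem 4.1.** *Fix an integer $k\ge1$, $0<\lambda\le1/2$ and $0<\epsilon\le1/10$. Let $n=ks$ with $s$ even and sufficiently large. For every pure $\epsilon$-edge-DP HC algorithm $\mathcal A$, there is a weighted $n$-vertex graph $G$ with unit degrees, $\lambda_k=0$ and $\lambda\le\lambda_{k+1}\le2\lambda$, such that*

$$\Pr\left[\mathrm{cost}_G(\mathcal A(G))\ge\frac{k}{60\lambda}\,\mathrm{cost}_G(T^*)\right]\ge1-e^{-n/20}.$$

The graph hides a heavy matching inside $k$ light cliques. The proof, in Appendix C, is an averaged form of the packing argument of Hardt & Talwar (2010). It uses balanced cuts as in Imola et al. (2023) and Anonymous (2026). We do not claim that the dependence on $\epsilon$ in (3) is optimal.

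## REFERENCES

Anonymous. Differentially private hierarchical clustering for well-clusterable graphs. Manuscript under review for ICLR 2027, 2026.

Moses Charikar and Vaggos Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. In *SODA*, pp. 841–854, 2017.

Sanjoy Dasgupta. A cost function for similarity-based hierarchical clustering. In *STOC*, pp. 118–127, 2016.

Cynthia Dwork and Aaron Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4):211–407, 2014.

Moritz Hardt and Kunal Talwar. On the geometry of differential privacy. In *STOC*, pp. 705–714, 2010.

Jacob Imola, Alessandro Epasto, Mohammad Mahdian, Vincent Cohen-Addad, and Vahab Mirrokni. Differentially private hierarchical clustering with provable approximation guarantees. In *ICML*, pp. 14353–14375, 2023. arXiv:2302.00037.

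Michael Kapralov, Akash Kumar, Silvio Lattanzi, Aida Mousavifar, and Weronika Wrzos-Kaminska. Approximating Dasgupta cost in sublinear time from a few random seeds. In *ICALP*, pp. 103:1–103:19, 2025. arXiv:2207.02581.

Steinar Laenen, Bogdan-Adrian Manghiuc, and He Sun. Nearly-optimal hierarchical clustering for well-clustered graphs. In *ICML*, pp. 18207–18249, 2023. arXiv:2306.09950.

James R. Lee, Shayan Oveis Gharan, and Luca Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM*, 61(6), 2014. arXiv:1111.1055.

Anand Louis, Prasad Raghavendra, Prasad Tetali, and Santosh Vempala. Many sparse cuts via higher eigenvalues. In *STOC*, 2012. arXiv:1111.0965.

Bogdan-Adrian Manghiuc and He Sun. Hierarchical clustering: $O(1)$-approximation for well-clustered graphs. In *NeurIPS*, pp. 9278–9289, 2021. arXiv:2112.09055.

Shayan Oveis Gharan and Luca Trevisan. Partitioning into expanders. In *SODA*, pp. 1256–1266, 2014.

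## A PROOF OF THE MAIN THEOREM

In this appendix we drop the subscript $G$.

### A.1 Disjoint Sets

*Proof of Lemma 2.2.* Let $S_1,\dots,S_{k+1}$ be disjoint and nonempty, and put $\phi=\max_i\Phi(S_i)\le1$. Take any $f=\sum_i a_i\mathbf 1_{S_i}$ and let $x=D^{1/2}f$. The quantity $(f(u)-f(v))^2$ vanishes when $u,v$ lie in the same $S_i$, and it is always at most $2f(u)^2+2f(v)^2$. Hence

$$x^\top\mathcal Lx=\sum_{\{u,v\}\in E}w(u,v)(f(u)-f(v))^2\le2\sum_i a_i^2\,w(S_i,V\setminus S_i)\le2\phi\sum_i a_i^2\,\mathrm{vol}(S_i)=2\phi\|x\|_2^2.$$

These vectors $x$ form a space of dimension $k+1$, so the Courant–Fischer theorem gives $\lambda_{k+1}/2\le\phi\le1$. □

### A.2 Profile Comparison

*Proof of Lemma 3.1.* For an integer $t\ge0$, let $e_t$ be the total weight of the edges $\{u,v\}$ for which $T[u\vee v]$ has more than $t$ leaves. Then $\mathrm{cost}(T)=\sum_{t\ge0}e_t$. We claim that

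$$2e_t\ge\rho\sum_{j>kt}d_{(j)}.\tag{4}$$

For $t=0$, this holds because $2e_0=\mathrm{vol}(V)$ and $\rho\le1$.

For $t\ge1$, partition $V$ into the leaf sets $S$ of the maximal subtrees with at most $t$ leaves. The edges counted by $e_t$ are exactly those between different parts, so $2e_t=\sum_S w(S,V\setminus S)$. By Definition 2.1, all but at most $k$ parts satisfy $w(S,V\setminus S)\ge\rho\,\mathrm{vol}(S)$. The exceptions contain at most $kt$ vertices, so the other parts have total volume at least $\sum_{j>kt}d_{(j)}$. This proves (4).

Now sum over $t$. There are $\lceil j/k\rceil$ integers $t\ge0$ with $kt<j$, so

$$2\,\mathrm{cost}(T)\ge\rho\sum_j\lceil j/k\rceil\,d_{(j)}\ge\frac{\rho}{k}\,Q(d).\qquad\square$$

### A.3 Cost of Noisy Buckets

*Proof of Lemma 3.2.* Let $J(u)$ be the bucket index of $u$. By construction, $N(u)=\{v:J(v)\ge J(u)\}$ is the leaf set of a subtree of $T_{\mathrm{noisy}}$. Charge each edge to an endpoint $u$ of least index. Both endpoints lie in $N(u)$, so

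$$\mathrm{cost}(T_{\mathrm{noisy}})\le\sum_u d(u)\,|N(u)|=\sum_u\sum_{v\in N(u)}d(u).$$

For $v\in N(u)$, the definition of the buckets and $d(v)\ge1$ give

$$d(u)-|Z_u|\le\widehat d(u)<\beta^{J(u)}\le\beta^{J(v)}\le\beta\max\{1,\widehat d(v)\}\le\beta\,(d(v)+|Z_v|).$$

Since also $d(u)\le\beta d(u)$, we obtain

$$d(u)\le\beta\min\{d(u),d(v)\}+|Z_u|+\beta|Z_v|.$$

The right side is nonnegative for every $(u,v)\in V^2$. Summing it over all $n^2$ pairs and applying (1) proves the lemma. □

### A.4 Privacy, Running Time and Utility

*Proof of Theorem 3.3.* Each weight contributes to two degrees, so the degree vectors of adjacent graphs differ by at most $2$ in $\ell_1$ norm. The output depends only on $\widehat d$, so the Laplace mechanism gives privacy.

As in Anonymous (2026), arithmetic, sampling and evaluating a bucket index take unit time. Computing the degrees, sorting the vertices by bucket index and label, and creating the $2n-1$ tree nodes take $O(m+n\log n)$ time.

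Each $|Z_v|$ is exponential with mean $2/\epsilon$, so $\mathbb E\,e^{\epsilon|Z_v|/4}=2$. By independence, Markov's inequality and $\ln n\le n/e$,

$$\Pr\big[\|Z\|_1>20n/\epsilon\big]\le2^ne^{-5n}\le e^{-4n}\le n^{-10}.$$

Since $d_{\min}\ge1$, we have $n^2\le2Q(d)$. Outside the event above, Lemma 3.2 therefore gives

$$\mathrm{cost}(T_{\mathrm{noisy}})\le\big(2\beta+40(\beta+1)/\epsilon\big)\,Q(d),$$

which implies (2). Lemmas 2.2 and 3.1 give $Q(d)\le(4k/\lambda_{k+1})\,\mathrm{cost}(T^*)$, and (3) follows. □

## B PROOF OF THE REFINEMENTS

*Proof of Corollary 3.5.* Obtain $H$ from $G$ by deleting all edges between clusters. Consider $k+1$ disjoint sets. For each cluster, at most one of them holds more than half of that cluster's $H$-volume. Some set $S$ thus holds at most half of the $H$-volume of every cluster, and

$$w_H(S,V\setminus S)=\sum_i w_H(S\cap C_i,\,C_i\setminus S)\ge h\,\mathrm{vol}_H(S).$$

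So $H$ is $(k,h)$-expanding, and Lemma 3.1 gives

$$Q(d_H)\le\frac{2k}{h}\,\mathrm{cost}_H(T^*)\le\frac{2k}{h}\,\mathrm{cost}_G(T^*).$$

In case (a), $d_G\le\kappa d_H$ coordinatewise, so (1) gives $Q(d_G)\le\kappa Q(d_H)$.

In case (b), every cluster $C$ has $\mathrm{vol}_G(C)\le2\,\mathrm{vol}_H(C)$. Fix clusters $C,C'$, possibly equal, and let $M$ be the largest $G$-degree in $C\cup C'$. For $u\in C$ and $v\in C'$, we have $\max\{d_G(u),d_G(v)\}\ge M/\eta$ and $\max\{d_H(u),d_H(v)\}\le M$. Using $xy=\min\{x,y\}\max\{x,y\}$ and summing over $C\times C'$,

$$\sum\min\{d_G(u),d_G(v)\}\le\frac{\eta\,\mathrm{vol}_G(C)\,\mathrm{vol}_G(C')}{M}\le\frac{4\eta\,\mathrm{vol}_H(C)\,\mathrm{vol}_H(C')}{M}\le4\eta\sum\min\{d_H(u),d_H(v)\}.$$

Sum over all ordered pairs of clusters. Since $\mathrm{vol}_G(V)\le2\,\mathrm{vol}_H(V)$ and $\eta\ge1$, identity (1) gives $Q(d_G)\le4\eta\,Q(d_H)$. □

## C PROOF OF THE LOWER BOUND

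*Proof of Theorem 4.1. Construction.* Take $s\ge2/\lambda\ge4$ and split $V$ into $k$ blocks of size $s$. Give weight $\lambda/(s-1)$ to every pair within a block. Add weight $1-\lambda$ along a perfect matching of each block. All degrees equal one.

On vectors that sum to zero in each block, the Laplacian of the cliques acts as the scalar $\lambda s/(s-1)$. The Laplacian of the matching is positive semidefinite and vanishes on vectors that are constant on matched pairs. Hence $\lambda_k=0$ and $\lambda_{k+1}=\lambda s/(s-1)\in[\lambda,2\lambda]$. A tree in which all matched pairs and all blocks are subtrees shows that

$$\mathrm{cost}_G(T^*)\le n+\lambda ns/2\le\lambda n^2/k.\tag{5}$$

Let $G$ be a uniformly random relabeling of this graph. Call a tree *cheap for $G$* if its cost is below $n^2/60$.

*A fixed tree is rarely cheap.* Fix $T$. Descend from the root, always into a larger child, until the leaf set $S$ first has size at most $2n/3$. Then $|S|>n/3$, and each edge leaving $S$ costs more than $2n/3$ per unit weight. Matching edges weigh at least $1/2$, so if $T$ is cheap, fewer than $n/20$ of them leave $S$.

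By symmetry, we may fix the matching and choose $S$ uniformly among the sets of its size. A set is determined by the matching edges it cuts, together with one bit per matching edge. Write $H_2$ for binary entropy, so that $H_2(1/10)<0.47$ and $H_2(1/3)>0.918$. For large $n$, the standard entropy bounds on binomial coefficients give

$$\Pr_G[T\text{ is cheap for }G]\le\frac{2^{n/2}\sum_{i<n/20}\binom{n/2}{i}}{\binom{n}{|S|}}\le(n+1)\,2^{(1+H_2(1/10))n/2-H_2(1/3)n}\le e^{-n/10}.$$

*Privacy.* Every relabeling has total weight $n/2$, so it is joined to the edgeless graph $G_\emptyset$ by $n/2$ adjacency steps. Applying the privacy inequality at each step and averaging over $G$,

$$\mathbb E_G\Pr_{\mathcal A}[\mathcal A(G)\text{ is cheap for }G]\le e^{\epsilon n/2}\,\mathbb E_G\Pr_{\mathcal A}[\mathcal A(G_\emptyset)\text{ is cheap for }G]\le e^{n/20}e^{-n/10}=e^{-n/20}.$$

The second inequality uses that $\mathcal A(G_\emptyset)$ is independent of $G$. Some fixed $G$ therefore has $\mathrm{cost}_G(\mathcal A(G))\ge n^2/60$ with probability at least $1-e^{-n/20}$. Comparing with (5) completes the proof. □
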